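\documentclass[english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,fullpage}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
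\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Tight size bounds for the Dieudonn\'e determinant of a generic differential system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\A$ be an $n\times n$ polynomial matrix of degree $s\ge1$ whose coefficients are algebraically independent over $\Q$, and let $\partial=d/dx$. For large $n$ we determine, up to absolute constants, the dense size needed to write the Dieudonn\'e determinant of $\partial I-\A$ as a product of differential operators with rational function coefficients and inverses of such operators. The size is $\Theta(n^{3}s)$ for one operator, $\Theta(n^{5/2}s)$ for a fraction, $\Theta(\ell\, n^{2+1/\ell}s)$ for $\ell\le\log_2n$ factors, and $\Theta(n^{2}s\log n)$ for an unrestricted number of factors. Hence the cost $O^{\sim}(n^{\omega}s)$ of the determinant of a polynomial matrix, with $\omega$ the exponent of matrix multiplication, is unattainable for the Dieudonn\'e determinant when the output is a dense operator or fraction.
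\end{abstract}
\maketitle

\section{Introduction}

Let $\K$ be a field of characteristic zero and $\F$ a nonsingular $n\times n$ matrix over the ring $\K[x][\partial]$ of linear differential operators. The Dieudonn\'e determinant $\Det\F$ is an element of the skew field of fractions of this ring, taken modulo multiplicative commutators. It therefore has many representations
\begin{equation}\label{eq:rep}
\Det\F=L_1^{\pm1}\cdots L_\ell^{\pm1},\qquad L_i\in\K(x)[\partial].
\end{equation}
This paper asks how small a representation can be, where an operator of order $r$ and degree $e$ has size $(r+1)(e+1)$. We settle the question for $\F=\partial I-\A$, where $\A\in\K[x]^{n\times n}$ has degree $s\ge1$ and is \emph{generic}, by which we mean that its $n^2(s+1)$ coefficients are algebraically independent over $\Q$. Almost every real or complex matrix is generic. For large $n$ and $1\le\ell\le\log_2n$, the least total size of a representation with at most $\ell$ factors is
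\[
\Theta\big(\ell\,n^{2+1/\ell}\,s\big).
\]
With any number of factors it is $\Theta(n^2s\log n)$. The upper bound is a case of a bound valid for every nonsingular $\F$, in terms of its average column order and average column degree.

The question comes from the work of Zhou and Labahn \cite{ZL}, who compute the determinant of a polynomial matrix of average column degree $s\ge1$ with $O^{\sim}(n^\omega s)$ operations in $\K$. Here $\omega$ is the exponent of matrix multiplication and $O^\sim$ hides logarithmic factors. Their method was refined in \cite{LNZ,NP}. Little room is left in the commutative case, since for straight-line programs polynomial matrix multiplication reduces to the determinant \cite{GJV}. Zhou and Labahn close by proposing to carry their block elimination over to Dieudonn\'e determinants and quasideterminants of Ore polynomial matrices. Our bounds show how far this can go. The matrix $\partial I-\A$ is specified by as many field elements as $\A$, and its commutative counterpart $\det(yI-\A)$ has only $O(n^2s)$ coefficients. But $\omega<2.38$ \cite{CW}, so even the smallest fraction representing $\Det\F$ is too large to be written down in $O^\sim(n^\omega s)$ steps. On the other hand, the pattern of their recursion, in which dimensions halve while degrees double, has an analogue that gives a product of optimal size.

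Earlier computational work on Dieudonn\'e determinants of operator matrices has concentrated on two invariants that are the same for all representatives, the order \cite{Taelman,GK,Oki} and the leading coefficient \cite{CDK}. Sizes are known for some particular representatives. Giesbrecht and Kim \cite{GK} bound the degrees in the Hermite form by $O(n^2de)$ for entries of order $d$ and degree $e$. Bostan, Chyzak and de Panafieu \cite{BCP} show that the cyclic vector method generically returns an operator of size $\Theta(n^3s)$. The closest lower bounds are geometric. Dubrovin and Mazzocco \cite{DM} and Szab\'o \cite{Szabo} determine the number of apparent singularities needed to turn a generic Fuchsian system into one scalar equation, and show that equations with prescribed singularities and exponents form Lagrangian subvarieties of a symplectic moduli space. The case $\ell=1$ of our result is an analogue of theirs for an irregular singularity. As far as we know, neither the upper nor the lower bound for $\ell\ge2$ has appeared before.

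The upper bound rests on the known fact that allowing an annihilating operator a higher order lowers its degree \cite{CJKS,Gaillard}. The extra order introduces an unwanted factor, which we cancel by the same device, and so on recursively. For the lower bound, counting parameters gives only $\Omega(n^2s)$, and the factors in \eqref{eq:rep} may cancel one another in many ways. We need an invariant that survives such cancellation. We use the symplectic form of Atiyah, Bott and Goldman, written as a sum of residues in the spirit of \cite{Boalch,Krichever}. We prove that it is additive over composition factors. We also prove that it vanishes for any operator of order $r$ and degree $e$ once $O(r+e)$ parameters are held fixed, whereas for a generic system $\Omega(n^2s)$ parameters must be fixed. Making this comparison at every scale between $1$ and about $n$ gives the result.

Section \ref{sec:prelim} collects what we need about determinants, lattices and formal solutions. Section \ref{sec:upper} constructs small representations and Section \ref{sec:lower} proves the matching lower bound. A final section lists some remaining questions.

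\section{Preliminaries}\label{sec:prelim}

In this section we translate the problem into one about differential modules and introduce a measure of degree for such modules.

\subsection{Dieudonn\'e Determinants}

Write $\cW=\K[x][\partial]$ and $\cD=\K(x)[\partial]$, with $\partial f=f\partial+f'$, and let $\cQ$ be their skew field of fractions. The order $\ord$ and the leading coefficient $\lc$ refer to $\partial$. They extend to homomorphisms from $\cQ^*$ to $\mathbb{Z}$ and to $\K(x)^*$. The degree of $P\in\cW$ is its degree in $x$. The degree of $L\in\cD$ is the least value of $\max(\deg q,\deg P)$ over all expressions $L=q^{-1}P$ with $q\in\K[x]$ and $P\in\cW$. The order and degree of a column are the maxima over its entries.

A square matrix is nonsingular if it is invertible over $\cQ$. The Dieudonn\'e determinant \cite{Dieudonne} is a homomorphism $\Det\colon\mathrm{GL}_n(\cQ)\to\cQ^*/[\cQ^*,\cQ^*]$. It is unchanged when a left multiple of one row is added to another, it changes sign when two rows are exchanged, and on a triangular matrix it is the product of the diagonal entries.

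\begin{defn}
A \emph{representation} of $\Det\F$ with $\ell$ factors is an identity \eqref{eq:rep} in $\cQ^*/[\cQ^*,\cQ^*]$ with nonzero $L_i\in\cD$. Its \emph{size} is $\sum_i(\ord L_i+1)(\deg L_i+1)$.
\end{defn}

By a \emph{module} we mean a left $\cD$-module of finite dimension over $\K(x)$. This dimension is its rank, $\rk M$. A nonsingular $\F\in\cD^{n\times n}$ defines the module
\[
M(\F)=\cD^{1\times n}/\cD^{1\times n}\F .
\]
In particular $M(L)=\cD/\cD L$ has rank $\ord L$, and it is simple exactly when $L$ is irreducible. Let $\Gamma$ be the free abelian group on the isomorphism classes of simple modules, and let $[M]\in\Gamma$ be the sum of the composition factors of $M$. There is an exact sequence $0\to M(L_1)\to M(L_1L_2)\to M(L_2)\to0$, so $L\mapsto[M(L)]$ extends to a homomorphism $\gamma\colon\cQ^*\to\Gamma$. Both $\gamma$ and $\lc$ are trivial on commutators. The next lemma is classical in substance (see \cite{Cohn}).

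\begin{lem}\label{lem:class}
\begin{enumerate}
\item If $\F\in\cD^{n\times n}$ is nonsingular then $\gamma(\Det\F)=[M(\F)]$.
\item An element $g$ of $\cQ^*/[\cQ^*,\cQ^*]$ is determined by $\gamma(g)$ and $\lc g$.
\end{enumerate}
\end{lem}
\begin{proof}
The ring $\cD$ is Euclidean, so row operations over $\cD$ make $\F$ triangular. They preserve $M(\F)$, and they preserve $\Det\F$ up to sign. A triangular matrix with diagonal entries $L_i$ defines a module having a filtration with quotients $M(L_i)$. This proves (1). It also shows that $\Det\F$ is the class of a rational function if $\gamma(\Det\F)=0$.

For (2) it suffices to show that $g$ is the class of a rational function if $\gamma(g)=0$. Write $g$ as a fraction and split numerator and denominator into irreducible factors. These can be matched in pairs $L,\tilde L$ with $M(\tilde L)\cong M(L)$. If the isomorphism sends $1$ to the class of $U$, then $\tilde LU=VL$ and $YU=1+ZL$ for some $V,Y,Z\in\cD$. Thus
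\[
\begin{bmatrix}Y&-Z\\ \tilde L&-V\end{bmatrix}
\begin{bmatrix}U&1\\ L&0\end{bmatrix}
=\begin{bmatrix}1&Y\\ 0&\tilde L\end{bmatrix}.
\]
The first matrix has determinant $-\tilde LL^{-1}$, on which $\gamma$ vanishes. By the first paragraph, this determinant is the class of a rational function.
\end{proof}

\begin{example}\label{ex:airy}
Let
\[
\F=\begin{bmatrix}\partial&-x\\-1&\partial\end{bmatrix}.
\]
The module $M(\F)$ has a basis $\varepsilon_1,\varepsilon_2$ with $\partial\varepsilon_1=x\varepsilon_2$ and $\partial\varepsilon_2=\varepsilon_1$, and each basis vector generates it. The vector $\varepsilon_2$ is annihilated by $\partial^2-x$, and $\varepsilon_1$ by $L=\partial^2-x^{-1}\partial-x$. Elimination gives $\Det\F=\partial^2-x$. By Lemma \ref{lem:class}, the operator $L$ represents $\Det\F$ as well.\qed
\end{example}

Carpentier, De Sole and Kac \cite[Theorem 4.9]{CDK}, extending results of Sato, Kashiwara and Miyake, prove the following. If all coefficients of the entries of $\F$ lie in a unital subring of $\K(x)$ that is closed under differentiation, then $\lc\Det\F$ is integral over that subring.

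\begin{lem}\label{lem:lc}
If $\F\in\cW^{n\times n}$ is nonsingular with column degrees $s_1,\dots,s_n$, then $\lc\Det\F$ is a polynomial of degree at most $\sum s_j$.
\end{lem}
\begin{proof}
Apply the quoted theorem to $\F$ and $\K[x]$. Then apply it to $\F\cdot\diag(x^{-s_1},\dots,x^{-s_n})$ and the ring of rational functions with no pole at infinity.
\end{proof}

\subsection{Lattices and Heights}

For a place $a$ of $\K(x)$ over $\K$, including $\infty$, let $\mathcal{O}_a$ be its local ring. A \emph{lattice} $E$ in a finite dimensional $\K(x)$-space is a family of $\mathcal{O}_a$-submodules $E_a$, each spanned by a basis of the space, where one basis serves for all but finitely many $a$. It is the same thing as a vector bundle on the projective line with the given generic fibre. It has a degree $\deg E$ and a finite dimensional space of sections $H^0(E)=\bigcap_aE_a$. For $E\subseteq E'$ we have
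\[
[E':E]:=\sum_a\dim_\K E'_a/E_a=\deg E'-\deg E,\qquad \dim H^0(E')\le\dim H^0(E)+[E':E].
\]
The lattice $E(m)$ is obtained by multiplying $E_\infty$ by $x^m$. If $E\ne0$ then $H^0(E(m))$ is zero for $m\ll0$ and nonzero for $m\gg0$. We also use two standard facts about coherent sheaves on the line: degree is additive in exact sequences, and a sheaf generated by its sections has nonnegative degree.

Every $\mathcal{O}_a$ is closed under $d/dx$. So if $E$ is a lattice in a module, the sets $E_a+\partial E_a$ form a lattice $E^+$, and $E(m)^+=E^+(m)$. This operation goes back to G\'erard and Levelt \cite{GL}.

\begin{defn}
The \emph{height} $\hgt M$ of a module $M$ is the minimum of $[E^+:E]$ over its lattices $E$.
\end{defn}

\begin{lem}\label{lem:height}
\begin{enumerate}
\item If $M'$ is a submodule of $M$ then $\hgt M'+\hgt(M/M')\le\hgt M$.
\item If $\F\in\cW^{n\times n}$ is nonsingular with column orders $d_j$ and column degrees $s_j$, then $\rk M(\F)\le\sum d_j$ and $\hgt M(\F)\le\sum s_j$. In particular $\hgt M(P)\le\deg P$ for nonzero $P\in\cW$.
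\end{enumerate}
\end{lem}
\begin{proof}
For (1), let $E$ attain $\hgt M$. Put $E'=E\cap M'$ and let $E''$ be the image of $E$ in $M/M'$. Then $[E^+:E]=[E^+\cap M':E']+[(E'')^+:E'']$, and $E^+\cap M'$ contains $(E')^+$.

For (2), let $\varepsilon_1,\dots,\varepsilon_n$ be the standard basis of $\cD^{1\times n}$. A $\K(x)$-space spanned by finitely many rows $\partial^t\varepsilon_j$ has a \emph{standard} lattice, spanned by these rows at the finite places and by the rows $x^{s_j}\partial^t\varepsilon_j$ at infinity. It is generated by its sections, and each row $\partial^t\varepsilon_j$ contributes $s_j$ to its degree. Let $V_N$ be the space of rows of order at most $N$, and let $E_N$ be the image of its standard lattice in $M=M(\F)$. For large $N$ the space $V_N$ maps onto $M$ and $E_{N+1}=E_N^+$. Hence
\begin{equation}\label{eq:growth}
\deg E_N\ge N\hgt M-O(1)\qquad(N\to\infty).
\end{equation}

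Let $c\ge0$ bound the orders of the entries of $\F^{-1}$. Let $V$ be the space of rows whose $j$th entry has order at most $N+c+d_j$ for each $j$, and put $Z=V_{N+c}\F\subseteq V$. If $y\in\cD^{1\times n}$ and $y\F\in V_N$, then $y\in V_{N+c}$. So $V_N\cap Z$ is the kernel of $V_N\to M$, and $M$ embeds in the vector space $V/Z$. This space has dimension $\sum d_j$, which bounds the rank.

The standard lattice of $V$ has degree $N\sum s_j+O(1)$. The space $Z$ has a basis of sections of this lattice, namely the rows of $\partial^t\F$ for $0\le t\le N+c$. The intersection of the lattice with $Z$ therefore has nonnegative degree, and its image $\bar E$ in $V/Z$ has degree at most $N\sum s_j+O(1)$. Finally $E_N\subseteq\bar E$, and $\bar E/E_N$ is generated by its sections, so $\deg E_N\le\deg\bar E$. Comparison with \eqref{eq:growth} gives $\hgt M\le\sum s_j$.
\end{proof}

\subsection{Formal Solutions}\label{sec:formal}

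In a basis $b$ of a module, $\partial$ acts on coordinate columns as $y\mapsto y'+\B y$. We call $\B$ the matrix of $b$. The matrix of the basis $b\G$ is $\G^{-1}\B\G+\G^{-1}\G'$.

Suppose that $\K$ is algebraically closed. For $a\in\K$ put $z=x-a$, and for $a=\infty$ put $z=1/x$. Let $\K_a=\bigcup_m\K((z^{1/m}))$ and $M_a=\K_a\otimes_{\K(x)}M$. For $f\in\K_a$ let $\Res_af$ be the constant term of $zf\,dx/dz$. Then $\Res_af'=0$, and $\sum_a\Res_af=0$ if $f\in\K(x)$. We use the following parts of the classical formal theory (see \cite[Chapter 3]{vdPS} and \cite[\S\S11--12]{Wasow}).

\begin{thm}\label{thm:formal}
Let $M$ be a module having a basis $b$ with matrix $\B$.
\begin{enumerate}
\item Each $M_a$ has a basis with triangular matrix. Each monic operator over $\K_a$ is a product of operators $\partial-w$ with $w\in\K_a$.
\item If $a$ is finite and not a pole of $\B$, then $b\G$ has matrix zero for some $\G$ invertible over $\K[[z]]$.
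\item Let $a=\infty$ and $\B=\sum_{j=0}^sB_jx^j$ with $s\ge1$. Suppose $G_0^{-1}B_sG_0$ is diagonal with distinct diagonal entries. Then for some $\G$ over $\K[[z]]$ with constant term $G_0$, the basis $b\G$ has a diagonal matrix $\sum_{j=-1}^s\Lambda_jx^j$, with $\Lambda_s=G_0^{-1}B_sG_0$.
\end{enumerate}
\end{thm}

\section{Recursive Construction}\label{sec:upper}

In this section $\K$ is any field of characteristic zero and $\F\in\cW^{n\times n}$ is any nonsingular matrix. By Lemma \ref{lem:class}, our task is to write $[M(\F)]$ as a signed sum of classes of small operators and then to correct the leading coefficient.

\subsection{Annihilating a simple module}

The following lemma is a variant of the order-degree bound of Gaillard \cite[Theorem 1]{Gaillard}. Stating it in terms of height makes it independent of a basis. It also lets us iterate without losing a constant factor at each step.

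\begin{lem}\label{lem:ann}
Let $X$ be a simple module of rank $r$ and height $e$, and let $\lambda\ge1$ be real. Then $X$ is a quotient of $M(P)$ for some nonzero $P\in\cW$ with
\[
\ord P\le r+r/\lambda,\qquad\deg P\le e+\lambda e.
\]
The kernel of $M(P)\to X$ has rank at most $r/\lambda$ and height at most $\lambda e$.
\end{lem}
\begin{proof}
Choose a lattice $E$ with $[E^+:E]=e$. Replacing it by some $E(m)$, we may assume that $H^0(E(-1))=0$ and that $H^0(E)$ contains an element $u\ne0$. Put $E^0=E$ and $E^{j+1}=(E^j)^+$. At each place $\partial$ induces a surjection $E^j/E^{j-1}\to E^{j+1}/E^j$, so $[E^j:E]\le je$.

Let $r'=\lfloor r/\lambda\rfloor$, $e'=\lfloor\lambda e\rfloor$, $p=r+r'$ and $q=e+e'$. The elements $x^i\partial^ju$ with $0\le i\le q$ and $0\le j\le p$ lie in $H^0(E^p(q))$. This space has dimension at most $[E^p(q):E(-1)]\le pe+r(q+1)$. Since
\[
(p+1)(q+1)-pe-r(q+1)=(r'+1)(e'+1)-re+e>0,
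\]
these elements are linearly dependent over $\K$. A dependence is an operator $P$ with $Pu=0$. As $X$ is simple, $1\mapsto u$ defines a surjection $M(P)\to X$. Its kernel has rank $\ord P-r$, and by Lemma \ref{lem:height} it has height at most $\deg P-e$.
\end{proof}

Each application divides the rank by $\lambda$ and multiplies the height by at most $\lambda$. Algorithm \ref{alg:rep} repeats this until nothing remains. We use it only to prove existence and make no claim about its running time.

\begin{algorithm}[t]
\caption{$\operatorname{representation}(\F,\ell)$}\label{alg:rep}
\begin{algorithmic}[1]
\REQUIRE nonsingular $\F\in\cW^{n\times n}$ whose column orders sum to at most $\rho$, and $\ell\ge1$.
\ENSURE $L_1,\dots,L_\ell\in\cD$ with $\Det\F=L_1L_2^{-1}L_3\cdots L_\ell^{\pm1}$.
\STATE $\lambda:=(\rho+1)^{1/\ell}$; \ $\cX_0:=$ the composition factors of $M(\F)$, listed with multiplicity;
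\FOR{$j=1,\dots,\ell$}
\STATE for each $X$ in $\cX_{j-1}$ take an operator $P_X$ from Lemma \ref{lem:ann};
\STATE $P_j:=$ the product of these $P_X$, in any order; \ $\epsilon_j:=(-1)^{j-1}$;
\STATE $\cX_j:=$ the composition factors of the kernels of the maps $M(P_X)\to X$;
\ENDFOR
\STATE $f:=\lc\Det\F\cdot\prod_j(\lc P_j)^{-\epsilon_j}$;
\STATE \textbf{return} $P_1,\dots,P_{\ell-1},\,f^{\epsilon_\ell}P_\ell$;
\end{algorithmic}
\end{algorithm}

\begin{example}
The cancellation can be seen in Example \ref{ex:airy}. The operator $L$ has degree $2$, but its left multiple
\[
(\partial+x^{-1})\,L=\partial^3-x\partial-2
\]
has degree $1$. The unwanted factor $\partial+x^{-1}=x^{-1}\partial x$ defines the same module as $\partial$. This gives a third representation, $\Det\F=(\partial^3-x\partial-2)\,\partial^{-1}$.\qed
\end{example}

\subsection{Size of the representation}

\begin{thm}\label{thm:upper}
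Let $\F\in\cW^{n\times n}$ be nonsingular. Let $\rho\ge1$ and $\sigma\ge1$ bound the sum of its column orders and the sum of its column degrees. For every integer $\ell$ with $1\le\ell\le\log_2(\rho+1)$, there is a representation $\Det\F=L_1L_2^{-1}L_3\cdots L_\ell^{\pm1}$ of size at most
\[
24\,\ell\,(\rho+1)^{1+1/\ell}\,\sigma .
\]
\end{thm}
\begin{proof}
We follow Algorithm \ref{alg:rep}, noting that $\lambda\ge2$. By Lemmas \ref{lem:height} and \ref{lem:ann} and induction, the ranks in $\cX_j$ sum to at most $\rho\lambda^{-j}$ and the heights sum to at most $\sigma\lambda^j$. Hence $\cX_\ell$ is empty, and
\[
\ord P_j\le2\rho\lambda^{1-j},\qquad\deg P_j\le2\sigma\lambda^j .
\]
The class $\gamma(P_j)$ is the sum of the members of $\cX_{j-1}$ and of $\cX_j$, so $\sum_j\epsilon_j\gamma(P_j)$ telescopes to $[M(\F)]$. The factor $f$ makes the leading coefficients agree. By Lemma \ref{lem:class} the output represents $\Det\F$.

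By Lemma \ref{lem:lc}, the numerator and denominator of $f$ have degree at most $\sigma+\sum_j2\sigma\lambda^j\le5\sigma\lambda^\ell$. For every $j\le\ell$ we therefore have $\deg L_j+1\le8\sigma\lambda^j$ and $\ord L_j+1\le3(\rho+1)\lambda^{1-j}$. Each factor has size at most $24\lambda(\rho+1)\sigma$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

A representation over $\K$ remains one over any extension field, so from now on we take $\K$ algebraically closed. Let $\cS\subset\K$ be a finite set, to be thought of as the parameters held fixed. Let $k$ be the algebraic closure of $\Q(\cS)$ in $\K$, and let $\Delta$ be the $\K$-vector space of derivations of $\K$ that vanish on $k$. Extend each $\delta\in\Delta$ to $\K_a$ by
\[
\delta\Big(\sum c_tz^t\Big)=\sum\delta(c_t)z^t-\delta(a)\frac{d}{dz}\sum c_tz^t,
\]
where $\delta(\infty)$ is read as $0$. This is a derivation that kills $x$, commutes with $d/dx$ and preserves $\K[[z]]$. Its restriction to $\K(x)$ is the same for all $a$. If $a\in k\cup\{\infty\}$, it acts coefficient by coefficient.

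\subsection{An additive invariant}

\begin{defn}
A basis of $M_a$ is \emph{normal} if its matrix is upper triangular and every $\delta\in\Delta$ kills the diagonal entries. A module $M$ is \emph{admissible} if every $M_a$ has a normal basis.
\end{defn}

A normal basis exists exactly when every composition factor of $M_a$ over $\K_a[\partial]$ is spanned by one vector $v$ with $\partial v=wv$, where $\Delta$ kills $w$. By the Jordan--H\"older theorem, submodules and quotients of admissible modules are admissible.

Fix $\delta_1,\delta_2\in\Delta$. For a basis $b$ of $M_a$ with matrix $\B$, let $D_i^b\colon M_a\to M_a$ apply $\delta_i$ to the coordinates in $b$. This map does not depend on the ordering of $b$. The commutator $\alpha_i^b=[\partial,D_i^b]$ is $\K_a$-linear, with matrix $-\delta_i\B$ in the basis $b$. If $c=b\G$ is another basis, then $u_i=D_i^c-D_i^b$ is $\K_a$-linear, with matrix $-(\delta_i\G)\G^{-1}$ in the basis $b$, and
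\begin{equation}\label{eq:curv}
\alpha_i^c-\alpha_i^b=[\partial,u_i].
\end{equation}
In coordinates $[\partial,u]=u'+[\B,u]$. Define
\[
\tau_a(b,c)=\Res_a\tr\big(u_1\alpha_2^c-u_2\alpha_1^b\big).
\]

\begin{lem}\label{lem:cocycle}
\begin{enumerate}
\item For any three bases of $M_a$ we have $\tau_a(b,c)+\tau_a(c,d)=\tau_a(b,d)$.
\item If $b$ and $c$ are normal then $\tau_a(b,c)=0$.
\item Let $b$ be a basis of $M$ whose matrix has no pole at the finite point $a$. Then $M_a$ has a normal basis $c$ with $\tau_a(b,c)=0$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Put $u_i=D_i^c-D_i^b$ and $v_i=D_i^d-D_i^c$. By \eqref{eq:curv}, the left side minus the right side equals
\[
-\Res_a\tr\big(u_1[\partial,v_2]+v_2[\partial,u_1]\big)=-\Res_a\big(\tr u_1v_2\big)'=0.
\]

(2) The initial segments of a normal basis span a complete flag that is stable under $\partial$. Suppose first that $b$ and $c$ give the same flag. The $u_i$ preserve this flag, while $\alpha_1^b$ and $\alpha_2^c$ are strictly triangular with respect to it. So the trace is zero.

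In general, by the Bruhat decomposition, there is a basis $d$ that gives the flag of $b$ in one ordering and the flag of $c$ in another. Take the first ordering and rescale so that $d_j\equiv b_j$ modulo the span of $b_1,\dots,b_{j-1}$. The matrix of $d$ then has the same diagonal as the matrix of $b$. Reordering a basis only permutes the diagonal entries, so $d$ is normal in both orderings. Hence $\tau_a(b,c)=\tau_a(b,d)+\tau_a(d,c)=0$.

(3) Take $c=b\G$ from Theorem \ref{thm:formal}(2). All the matrices occurring in $\tau_a(b,c)$ have entries in $\K[[z]]$.
\end{proof}

For an admissible module $M$, choose a basis $b$ of $M$ and a normal basis $b_a$ of each $M_a$, and put
\[
\Phi_M(\delta_1,\delta_2)=\sum_{a\in\K\cup\{\infty\}}\tau_a(b,b_a).
\]

\begin{lem}\label{lem:additive}
The sum has finitely many nonzero terms and is independent of the choices. Moreover $\Phi_M=\sum_X\Phi_X$, where $X$ runs over the composition factors of $M$ with multiplicity.
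\end{lem}
\begin{proof}
By Lemma \ref{lem:cocycle}, each term is independent of $b_a$ and almost all terms vanish. Replacing $b$ by another basis $\tilde b$ of $M$ adds $\sum_a\tau_a(\tilde b,b)$. This is the sum of the residues of one rational function, and so is zero.

Let $M'$ be a submodule. Take $b$ to be a basis of $M'$ followed by lifts of a basis of $M/M'$. Take $b_a$ to be a normal basis of $M'_a$ followed by lifts of a normal basis of $(M/M')_a$. All the maps in $\tau_a(b,b_a)$ then preserve $M'_a$ and induce the corresponding maps for $M'$ and $M/M'$. The traces split, giving $\Phi_M=\Phi_{M'}+\Phi_{M/M'}$.
\end{proof}

We say that $M$ is \emph{isotropic} if it is admissible and $\Phi_M(\delta_1,\delta_2)=0$ for all $\delta_1,\delta_2\in\Delta$. This depends on $\cS$. The next two subsections estimate how large $\cS$ has to be.

\subsection{Scalar operators}

One way to obtain isotropy is to fix every coefficient of an operator. This has the advantage of applying to each composition factor separately.

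\begin{lem}\label{lem:frozen}
If $\cS$ contains all coefficients of a nonzero $P\in\cW$, then every composition factor of $M(P)$ is isotropic.
\end{lem}
\begin{proof}
We first recall why a simple differential module $X_0$ over $k(x)$ stays simple over $\K(x)$. Its endomorphisms form a finite dimensional division algebra over $k$, which must be $k$. The $k(x)[\partial]$-submodules of $\K\otimes_kX_0$ are therefore the $V\otimes_kX_0$ with $V$ a $k$-subspace of $\K$. Only $V=0$ and $V=\K$ give submodules stable under $\K$. Every nonzero element of $\K(x)\otimes_{k(x)}X_0$ has a nonzero polynomial multiple in $\K\otimes_kX_0$, and hence generates the whole module.

It follows that every composition factor $X$ of $M(P)$ has a basis $b$ with matrix over $k(x)$. A finite point outside $k$ is not a pole of this matrix, and Lemma \ref{lem:cocycle}(3) applies there. For $a\in k\cup\{\infty\}$, apply Theorem \ref{thm:formal}(1) over $k$. It gives a normal basis $b\G$ such that $\Delta$ kills $\G$. Then $u_1=u_2=0$, so $\tau_a(b,b\G)=0$.
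\end{proof}

For the module $M(P)$ as a whole, far fewer parameters suffice. The next lemma is the form of the Lagrangian property of \cite{DM,Szabo} that we need. Since the factors of a representation are arbitrary, it makes no assumption on the singularities.

\begin{lem}\label{lem:operator}
For every nonzero $P\in\cW$ there is a set $\cS(P)\subset\K$ of at most $2\ord P+4\deg P$ elements such that $M(P)$ is isotropic whenever $\cS\supseteq\cS(P)$.
\end{lem}
\begin{proof}
Write $P=\sum_{j=0}^rp_j\partial^j$ with $p_r\ne0$. We may assume $r\ge1$. Call $\infty$ and the roots of $p_r$ the singular points. At each singular point $a$ choose a factorization
\begin{equation}\label{eq:miura}
P=p_r\,(\partial-w_r)\cdots(\partial-w_1),\qquad w_i\in\K_a .
\end{equation}
Put $y_i=zw_i\,dx/dz$. Split it as $y_i=y_i^-+y_i^0+y_i^+$ into the terms with negative exponent, the constant term and the terms with positive exponent. The \emph{local data} of $P$ are the finite singular points, the constants $y_i^0$ and the coefficients of the $y_i^-$.

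\emph{Step 1: $M(P)$ is isotropic if the local data lie in $k$.} Let $b=(1,\partial,\dots,\partial^{r-1})$. By Lemma \ref{lem:cocycle}(3) we need only consider a singular point $a$. Define a basis $c$ of $M(P)_a$ by $c_1=1$ and $c_{i+1}=(\partial-w_i)c_i$, so that $c_{r+1}=0$. The change of basis from $b$ to $c$ is upper triangular with ones on the diagonal, so $u_1$ and $u_2$ are strictly upper triangular. The matrices of $b$ and $c$ are upper triangular except for a subdiagonal of ones, so $\alpha_1^b$ and $\alpha_2^c$ are upper triangular. Thus $\tau_a(b,c)=0$.

As $y_i^+$ has only positive exponents, the equation $z\,df_i/dz=-y_i^+f_i$ has a solution $f_i\in\K_a$ equal to $1$ plus terms with positive exponent. The basis $d=(f_1c_1,\dots,f_rc_r)$ has a lower triangular matrix with diagonal entries $(y_i^-+y_i^0)/(z\,dx/dz)$. These are killed by $\Delta$, so $d$ is normal when read in reverse order. For the pair $(c,d)$, the map $u_1$ is diagonal and $\alpha_2^d$ has zero diagonal. Also $u_2=-\diag(\delta_2f_i/f_i)$ and $\alpha_1^c=-\diag(\delta_1w_i)$. So $\tau_a(c,d)$ is the constant term of
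\[
-\sum_i\frac{\delta_2f_i}{f_i}\,\delta_1y_i^+ ,
\]
which is zero. Hence $\tau_a(b,d)=0$, as required.

\emph{Step 2: pole orders and constant terms.} Let $\kappa_i\ge0$ be the order of the pole of $y_i$, with $\kappa_i=0$ if $y_i^-=0$. Put $\vartheta=z\,d/dz$. A nonzero operator over $\K_a$ equals $z^vI(\vartheta)$ plus terms with higher powers of $z$, for a unique $v\in\Q$ and a unique nonzero polynomial $I$. Since $I(\vartheta)z^t=z^tI(\vartheta+t)$, the number $v$ is additive on products, and the roots of $I$ for a product are those for the factors, shifted by rational numbers. Now $\partial-w_i=(z\,dx/dz)^{-1}(\vartheta-y_i)$. Its polynomial $I$ has the single root $y_i^0$ if $\kappa_i=0$, and is constant otherwise.

Let $a$ be a root of $p_r$ of multiplicity $m_a$. Then \eqref{eq:miura} gives $v(P)=m_a-r-\sum\kappa_i$. On the other hand,
\[
p_j\partial^j=p_jz^{-j}\,\vartheta(\vartheta-1)\cdots(\vartheta-j+1)
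\]
has $v\ge-j$. So $v(P)\ge-r$, that is, $\sum\kappa_i\le m_a$. Since $v(P)\le m_a-r$, only terms with $j\ge r-m_a$ contribute to the polynomial $I$ of $P$. This polynomial therefore vanishes at every integer $t$ with $0\le t<r-m_a$. Hence at most $m_a$ of the constants $y_i^0$ lie outside $\Q$.

At $a=\infty$, equation \eqref{eq:miura} gives $v(P)=-\deg p_r+r-\sum\kappa_i$, while every term $p_j\partial^j$ has $v\ge-\deg P$. So here $\sum\kappa_i\le r+\deg P$.

\emph{Step 3: counting the local data.} Fix a singular point and choose $N$ with all $y_i\in\K((z^{1/N}))$. The $N$th roots of unity act on this field by $z^{1/N}\mapsto\zeta z^{1/N}$, and they carry \eqref{eq:miura} to other factorizations of $P$. If $\partial-w$ and $\partial-\tilde w$ define isomorphic modules over $\K_a$, then $w-\tilde w=f'/f$ for some $f\in\K_a^*$, and so $y^-=\tilde y^-$. By the Jordan--H\"older theorem, the action therefore permutes the $y_i^-$.

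Consider an orbit with $m$ distinct members, of pole order $\kappa$. Each member is fixed by the subgroup of index $m$, so its exponents lie in $\frac1m\mathbb{Z}$ and it has at most $m\kappa$ terms. The coefficients of the other members differ from these by roots of unity. Taking one member from each orbit gives at most $\sum\kappa_i$ coefficients.

Let $\cS(P)$ consist of these coefficients and the $y_i^0\notin\Q$, for all singular points, together with the roots of $p_r$. If $\cS\supseteq\cS(P)$ then all local data lie in $k$. By Step 2,
\[
|\cS(P)|\le\sum_{p_r(a)=0}(1+2m_a)+(r+\deg P)+r\le2r+4\deg P.\qedhere
\]
\end{proof}

\subsection{Generic systems}

For the rest of this section $\F=\partial I-\A$, where $\A\in\K[x]^{n\times n}$ has degree $s\ge1$ and its $n^2(s+1)$ coefficients are algebraically independent over $\Q$.

\begin{lem}\label{lem:system}
There is a finite set $\cS_0\subset\K$ such that $M(\F)$ is admissible whenever $\cS\supseteq\cS_0$. If $M(\F)$ is isotropic for such a set $\cS$, then
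\[
|\cS\setminus\cS_0|\ge\tfrac12n^2s-n(s+1).
\]
\end{lem}
\begin{proof}
The standard basis $b$ of $M(\F)$ has matrix $\B=\A^T=\sum_{j=0}^sB_jx^j$, and $B_s$ has distinct eigenvalues. Take $\G$ and the $\Lambda_j$ from Theorem \ref{thm:formal}(3), choosing $G_0$ algebraic over the entries of $B_s$. Let $\cS_0$ consist of the entries of $B_s$ and the diagonal entries of $\Lambda_{-1},\dots,\Lambda_{s-1}$. Then $|\cS_0|\le n^2+n(s+1)$. If $\cS\supseteq\cS_0$, then $\Delta$ kills $B_s$, $G_0$ and the whole matrix of $c=b\G$. So $c$ is normal and $\alpha_1^c=\alpha_2^c=0$. As $\B$ has no finite pole, $M(\F)$ is admissible and $\Phi_{M(\F)}=\tau_\infty(b,c)$.

For $\delta\in\Delta$ write $u=-(\delta\G)\G^{-1}=\sum_{j\ge1}U_j(\delta)z^j$. Consider the two $\K$-linear maps
\[
\beta(\delta)=(\delta B_0,\dots,\delta B_{s-1}),\qquad\mu(\delta)=(U_1(\delta),\dots,U_s(\delta))
\]
from $\Delta$ to $(\K^{n\times n})^s$. Equation \eqref{eq:curv} reads $\delta\B=u'+[\B,u]$. Taking polynomial parts in $x$ shows that $\beta(\delta)$ is a linear function of $\mu(\delta)$. Hence $\dim\beta(\Delta)\le\dim\mu(\Delta)$. Furthermore
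\[
\Phi_{M(\F)}(\delta_1,\delta_2)=\Res_\infty\tr(u_2\,\delta_1\B)=-\sum_{j=1}^s\tr\big(U_j(\delta_2)\,\delta_1B_{j-1}\big).
\]
If $M(\F)$ is isotropic, then $\mu(\Delta)$ and $\beta(\Delta)$ are orthogonal for a nondegenerate bilinear form on a space of dimension $n^2s$. It follows that $\dim\beta(\Delta)\le n^2s/2$.

In characteristic zero, $\dim\beta(\Delta)$ is the transcendence degree over $k$ of the field generated by the coefficients of $\B$. By genericity this is at least $n^2(s+1)-|\cS|$. So $|\cS|\ge n^2+n^2s/2$, and subtracting $|\cS_0|$ gives the claim.
\end{proof}

\subsection{Size of an arbitrary representation}

Applying Lemma \ref{lem:operator} to every factor of a representation shows that, for large $n$, the orders and degrees add up to $\Omega(n^2s)$. This alone would still allow one factor of order $1$ and degree $n^2s$ to account for the whole sum. To go further we discard the factors of small order or small degree, and pay only for the composition factors that they share with the others. For nonzero $L_i\in\cD$ put
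\[
h_i=\min(\ord L_i,\deg L_i)+1,\qquad H_i=\max(\ord L_i,\deg L_i)+1,
\]
so that $L_i$ has size $h_iH_i$.

\begin{lem}\label{lem:scale}
Suppose $[M(\F)]=\sum_i\epsilon_i[M(L_i)]$ with integers $\epsilon_i$. Then for every real $\theta$ with $1\le\theta\le n/56$,
\[
g(\theta):=\sum_{h_i>\theta}H_i\ \ge\ \frac{n^2s}{72\,\theta}.
\]
\end{lem}
\begin{proof}
Clearing denominators gives $P_i\in\cW$ with $M(P_i)=M(L_i)$ and $\deg P_i\le\deg L_i$. Call a simple module $X$ \emph{thin} if $\min(\rk X,\hgt X)+1\le\theta$. If $h_i\le\theta$, then all composition factors of $M(P_i)$ are thin, by Lemma \ref{lem:height}. Therefore
\begin{equation}\label{eq:cut}
[M(\F)]-\sum_{h_i>\theta}\epsilon_i[M(P_i)]=\sum_{X\in\cX}m_X[X]
\end{equation}
for a set $\cX$ of pairwise nonisomorphic thin modules and nonzero integers $m_X$. The group $\Gamma$ is free, so each $X\in\cX$ is a composition factor of a module on the left side. By Lemma \ref{lem:height} again,
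\[
\sum_{X\in\cX}(\rk X+\hgt X)\le n+ns+\sum_{h_i>\theta}(\ord P_i+\deg P_i)\le2ns+2g(\theta).
\]
By Lemma \ref{lem:ann} with $\lambda=1$, each $X\in\cX$ is a quotient of some $M(P_X)$, where the number of coefficients of $P_X$ is at most
\[
(2\rk X+1)(2\hgt X+1)\le6\theta\,(\rk X+\hgt X).
\]
Here the smaller factor on the left is at most $2\theta$, and the larger is at most $3(\rk X+\hgt X)$.

Let $\cS$ consist of $\cS_0$, the sets $\cS(P_i)$ with $h_i>\theta$, and the coefficients of all the $P_X$. Then
\[
|\cS\setminus\cS_0|\le6g(\theta)+12\theta\big(ns+g(\theta)\big)\le18\theta g(\theta)+12\theta ns.
\]
For this $\cS$ the module $M(\F)$ is admissible, and all other modules in \eqref{eq:cut} are isotropic by Lemmas \ref{lem:frozen} and \ref{lem:operator}. By Lemma \ref{lem:additive}, $M(\F)$ is isotropic too. Lemma \ref{lem:system} now gives $|\cS\setminus\cS_0|\ge n^2s/2-2ns$. Hence
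\[
18\theta g(\theta)\ge\tfrac12n^2s-14\theta ns\ge\tfrac14n^2s.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
Let $\F=\partial I-\A$, where $\A$ is an $n\times n$ polynomial matrix of degree $s\ge1$ whose coefficients are algebraically independent over $\Q$.
\begin{enumerate}
\item If $n>56$, every representation of $\Det\F$ with at most $\ell$ factors has size at least
\[
\frac{n^2s}{72}\,\ell\,\Big(\big(n/56\big)^{1/\ell}-1\Big)\ \ge\ \frac{n^2s}{72}\,\ln\frac{n}{56}.
\]
\item If $n\ge56^2$ and $1\le\ell\le\log_2n$, the least size of a representation with at most $\ell$ factors is $\Theta(\ell\,n^{2+1/\ell}s)$. For such $n$, the least size of any representation is $\Theta(n^2s\log n)$.
\end{enumerate}
Both statements hold over every field containing the coefficients of $\A$, and the implied constants are absolute.
\end{thm}
\begin{proof}
By Lemma \ref{lem:class}, any representation satisfies the hypothesis of Lemma \ref{lem:scale}. Put $N=n/56$. Since $g(N)>0$, some $h_i$ exceeds $N$, and so at most $\ell-1$ of the $h_i$ lie strictly between $1$ and $N$. Choose $1=t_0\le t_1\le\dots\le t_\ell=N$ to include these values. Then $g$ is constant on each interval $[t_{j-1},t_j)$, and the size of the representation is
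\[
\sum_ih_iH_i=\int_0^\infty g(\theta)\,d\theta\ \ge\ \sum_{j=1}^\ell g(t_{j-1})(t_j-t_{j-1})\ \ge\ \frac{n^2s}{72}\sum_{j=1}^\ell\Big(\frac{t_j}{t_{j-1}}-1\Big).
\]
The ratios have product $N$. By the inequality of arithmetic and geometric means, the last sum is at least $\ell(N^{1/\ell}-1)\ge\ln N$. This proves (1).

Under the hypotheses of (2) we have $N^{1/\ell}\ge n^{1/(2\ell)}\ge\sqrt2$, and so $N^{1/\ell}-1\ge(1-2^{-1/2})\,n^{1/\ell}/56$. Also $\ln N\ge\frac12\ln n$. This gives both lower bounds. The upper bounds follow from Theorem \ref{thm:upper} with $\rho=n$ and $\sigma=ns$, taking $\ell=\lfloor\log_2n\rfloor$ for the second one.
\end{proof}

In a unimodular triangularization of a nonsingular polynomial matrix of degree $s$, the diagonal degrees sum to at most $ns$. The recursion of \cite{ZL} depends on degree control of this kind. For operators it fails by a factor of order $n$, however the elimination is carried out.

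\begin{cor}
Let $\F$ be as in Theorem \ref{thm:main}, with $n\ge56$. If $\mathbf{U},\mathbf{V}\in\mathrm{GL}_n(\cD)$ and $\mathbf{U}\F\mathbf{V}$ is triangular, then the degrees of its diagonal entries sum to at least $n^2s/72-2n$.
\end{cor}
\begin{proof}
The diagonal entries $L_i$ satisfy $[M(\F)]=\sum[M(L_i)]$, so their orders sum to $n$. Thus $g(1)\le2n+\sum\deg L_i$, and Lemma \ref{lem:scale} applies.
\end{proof}

\begin{rem}
Quasideterminants meet no such obstacle, as a standard count shows. Let $\G\in\cW^{n\times n}$ be nonsingular, with entries of order at most $d\ge1$ and degree at most $s\ge1$, and with $(\G^{-1})_{11}\ne0$. Look for a column $y$ over $\cW$, of order less than $2nd$ and degree less than $2ns$, such that $\G y$ has the form $(q,0,\dots,0)^T$. There are $4n^3ds$ unknowns in $\K$ and at most $(n-1)(2n+1)^2ds<4n^3ds$ equations, so a nonzero solution exists. The quasideterminant $((\G^{-1})_{11})^{-1}$ then equals $qy_1^{-1}$, a fraction of size $O(n^2ds)$.
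\end{rem}

\section{Conclusion}

We have determined the dense size of the Dieudonn\'e determinant of a large generic first order system in characteristic zero, for every number of factors. A single operator and a single fraction are both too large for the cost bound of \cite{ZL} to carry over. Products of logarithmically many factors come within a factor $\log n$ of the input size, and this last factor cannot be removed.

It remains open whether such a product can be computed in $O^\sim(n^\omega s)$ operations. Our construction uses composition series and optimal lattices, and does not give a fast algorithm. The lower bound counts elements of $\K$, so it does not constrain algorithms whose cost is measured in operations in $\K(x)$, or algorithms that compute only the order or the leading coefficient. It also relies on algebraic independence, and explicit hard matrices over $\Q$ would be of interest. Finally, we do not know the optimal sizes for generic matrices of higher order, or for matrices of recurrence operators.

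\begin{thebibliography}{99}

\bibitem{Boalch} P. Boalch. Symplectic manifolds and isomonodromic deformations. \emph{Adv. Math.} 163 (2001).

\bibitem{BCP} A. Bostan, F. Chyzak and \'E. de Panafieu. Complexity estimates for two uncoupling algorithms. In \emph{Proc. ISSAC 2013}. arXiv:1301.5414.

\bibitem{CDK} S. Carpentier, A. De Sole and V. G. Kac. Some algebraic properties of differential operators. arXiv:1201.1992, 2012.

\bibitem{CJKS} S. Chen, M. Jaroschek, M. Kauers and M. F. Singer. Desingularization explains order-degree curves for Ore operators. In \emph{Proc. ISSAC 2013}.

\bibitem{Cohn} P. M. Cohn. \emph{Free Ideal Rings and Localization in General Rings}. Cambridge University Press, 2006.

\bibitem{CW} D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.} 9 (1990).

\bibitem{Dieudonne} J. Dieudonn\'e. Les d\'eterminants sur un corps non commutatif. \emph{Bull. Soc. Math. France} 71 (1943).

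\bibitem{DM} B. Dubrovin and M. Mazzocco. Canonical structure and symmetries of the Schlesinger equations. \emph{Comm. Math. Phys.} 271 (2007).

\bibitem{Gaillard} L. Gaillard. Degree bounds for linear differential equations and recurrences. arXiv:2601.08522, 2026.

\bibitem{GL} R. G\'erard and A. H. M. Levelt. Invariants mesurant l'irr\'egularit\'e en un point singulier des syst\`emes d'\'equations diff\'erentielles lin\'eaires. \emph{Ann. Inst. Fourier} 23 (1973).

\bibitem{GK} M. Giesbrecht and M. S. Kim. Computing the Hermite form of a matrix of Ore polynomials. \emph{J. Algebra} 376 (2013). arXiv:1109.3656.

\bibitem{GJV} P. Giorgi, C.-P. Jeannerod and G. Villard. On the complexity of polynomial matrix computations. In \emph{Proc. ISSAC 2003}.

\bibitem{Krichever} I. Krichever. Isomonodromy equations on algebraic curves, canonical transformations and Whitham equations. \emph{Mosc. Math. J.} 2 (2002).

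\bibitem{LNZ} G. Labahn, V. Neiger and W. Zhou. Fast, deterministic computation of the Hermite normal form and determinant of a polynomial matrix. \emph{J. Complexity} 42 (2017).

\bibitem{NP} V. Neiger and C. Pernet. Deterministic computation of the characteristic polynomial in the time of matrix multiplication. \emph{J. Complexity} 67 (2021).

\bibitem{Oki} T. Oki. Computing valuations of the Dieudonn\'e determinants. arXiv:1907.04512, 2019.

\bibitem{vdPS} M. van der Put and M. F. Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.

\bibitem{Szabo} S. Szab\'o. Deformations of Fuchsian equations and logarithmic connections. arXiv:math/0703230, 2007.

\bibitem{Taelman} L. Taelman. Dieudonn\'e determinants for skew polynomial rings. arXiv:math/0304478, 2003.

\bibitem{Wasow} W. Wasow. \emph{Asymptotic Expansions for Ordinary Differential Equations}. Interscience, 1965.

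\bibitem{ZL} W. Zhou and G. Labahn. Fast and deterministic computation of the determinant of a polynomial matrix. arXiv preprint, September 2014.

\end{thebibliography}

\end{document}
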